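# The Price of Tied Channels: Tight Worst-Case Limits on Pruning Residual ReLU Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured pruning frameworks such as Only-Train-Once (OTO) put each channel of a residual stream into one zero-invariant group, so it is removed from every block of a stage or from none. This tying costs accuracy in experiments, and one may hope that better training would remove the cost. We determine the worst case for ReLU stages with one hidden layer per branch. *(i)* Every such stage with $n$ neurons, $d$ inputs and $d'$ outputs can be rewritten exactly with at most $(n+d+d')/2$ channels. *(ii)* For every $m$ and every even $L$, we construct a stage of $L$ blocks with $m$ neurons each that attains this bound. Without additional neurons, no choice of weights computes its function with fewer than $r^*=m(1+L/2)$ channels, although $2m$ suffice if skip connections may drop channels. *(iii)* With no additional neurons, $m<r<r^*$ channels, and a bound $\Gamma$ on a product of weight norms, the best uniform error for this function is $\Theta(\Gamma^{-(r-m)/(r^*-r)})$ as $\Gamma\to\infty$. The lower bounds hold for every optimizer and regularizer, with or without fine-tuning.

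## 1 Introduction

Structured pruning shrinks a network by deleting whole neurons and channels. The OTO framework of Chen et al. [2] does so without fine-tuning. It partitions the parameters into zero-invariant groups (ZIGs), drives many groups to zero during training, and then deletes them. In a residual stage, all branches add their outputs to one stream. The ZIG of a stream channel therefore contains the corresponding filter of every block [2, Appendix A.1].

These tied groups are a weak point. Chen et al. left them out of their ImageNet experiment because they cost accuracy [2, Appendix A.2]. Wan et al. [16] later found that lifting constraints of this kind improves post-training pruning on ImageNet by 2.1 points on average. Such experiments leave open whether the loss comes from the training method or from the groups themselves.

In this paper, we show that the groups themselves can cost a factor linear in the depth. An identity skip keeps a feature in the stream after its last use. In our example, spent features cannot be cleared without extra neurons. They either hold on to their channels or are drowned out by larger later signals, and we find the exact rate of that trade-off.

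Our results concern stages with one hidden layer per branch.

- **Lossless Narrowing.** Any such ReLU or GELU stage with $n$ neurons, $d$ inputs and $d'$ outputs has an equivalent stage with the same block sizes and at most $(n+d+d')/2$ channels (Theorem 1).

- **A Stage With No Prunable Group.** An explicit ReLU stage with small integer weights attains this bound among all stages with no more neurons. It needs $m(1+L/2)$ tied channels, while only $2m$ are in use at any depth (Theorem 2).

- **Exact Error Exponent.** Under the same neuron budget, we determine how the best uniform error for this stage decays with the size of the weights (Theorem 3). For a pruned model with weight norms polynomial in $L$, error at most $1/(360L^4)$ still requires $\Omega(mL)$ channels (Corollary 1).

## 2 Related Work

**Tied channels.** Pruning the summands of a residual connection together goes back at least to [9], and is automated in OTOv2 [3] and DepGraph [5]. Several methods avoid the constraint. UPSCALE [16] lets branches keep different channels, SliceGPT [1] puts linear maps on the skip path, and DISP-LLM [6] lets each block read and write its own channels. The support for these designs is empirical. We know of no earlier lower bound on the cost of tying that permits arbitrary retraining.

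**Expressivity.** Narrow residual networks are universal when the number of blocks is unlimited [10, 18]. Pruning cannot add neurons, so we fix the neuron budget. Our example uses folding, as in [12, 14]. Its analysis is an identifiability argument in the spirit of [7, 13], but it tolerates a constant approximation error and assumes no genericity of the competing network. Reversing the sign of a neuron changes a layer by an affine term. This symmetry is used in [7], and in [11] to decide when one block can absorb its skip connection. We use it in the opposite direction, to raise the rank of a skip connection.

**Linear algebra.** If all neurons are frozen, minimizing the stream width is a minimal rank completion problem for a triangular matrix, which Woerdeman solved [17]. Such low-rank representations are known not to be closed under limits [15]. The reduction step of Algorithm 1 is the standard minimal realization of a time-varying linear system [4]. Heimersheim and Turner [8] observed exponential growth of residual streams in transformers and suggested that it serves to overshadow old features. The construction in Appendix C uses that mechanism. What we add is a lower bound that assumes only closeness of input-output functions, together with the sharp width and the sharp exponent.

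## 3 Limits of Pruning Tied Channels

We define the model in Section 3.1 and give a general upper bound on the number of channels in Section 3.2. Section 3.3 constructs a stage that attains it, and Section 3.4 treats approximation. Proofs of the theorems are in the appendices.

### 3.1 Residual Stages and Their ZIGs

**Definition 1 (Stage).** A *stage* with $r$ channels and $L$ blocks computes $f:\mathbb R^d\to\mathbb R^{d'}$ by

$$
h_0=W_{\rm in}x+b_0,\qquad h_l=h_{l-1}+B_l\,\sigma(A_lh_{l-1}+a_l)+b_l,\qquad f(x)=W_{\rm out}h_L+b_{\rm out}, \tag{1}
$$

where $h_l\in\mathbb R^r$. Block $l$ has $m_l\ge1$ *neurons*, one for each row of $A_l$, and $n=\sum_l m_l$. In a *general stage*, the skip term $h_{l-1}$ is replaced by $T_lh_{l-1}$ for an arbitrary matrix $T_l$, and the width $r_l$ of $h_l$ may depend on $l$.

The activation $\sigma$ is ReLU except in Theorem 1. The model covers fully connected and $1\times1$ convolutional layers, with inference-time batch normalization folded into the weights.

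A stage has two kinds of ZIGs. A neuron group is a row of $A_l$ with its bias. A channel group consists of row $i$ of $W_{\rm in}$ and of every $B_l$, with their biases. Deleting zero groups gives another stage with no more blocks and no more neurons, since an emptied block is only a bias. We call any stage obtained by changing the weights arbitrarily and deleting zero groups a *pruned version* of the original.

We measure the size of the weights by the *gain*

$$
\|W_{\rm out}\|\,\|W_{\rm in}\|\,\Big(1+\max_l\|B_lA_l\|\Big)^2,
$$

where $\|\cdot\|$ is the spectral norm. The gain is unchanged when a neuron is rescaled. It is at most $4w^6$ if every weight matrix has norm at most $w\ge1$.

### 3.2 Lossless Narrowing

Giving every neuron its own channel shows that $d+n$ channels always suffice. Algorithm 1 needs only half a channel per neuron. Suppose that

$$
\sigma(z)-\sigma(-z)=cz\quad\text{for some } c\neq0. \tag{2}
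$$

ReLU, LeakyReLU and GELU satisfy (2). To *flip* a neuron is to negate its preactivation and move the resulting affine term into $T_l$ and $b_l$.

> **Algorithm 1** Outline of lossless narrowing.
>
> 1. **Input:** A general stage.
> 2. **Reduce:** At every depth, discard directions that are never reached or never read.
> 3. **Flip:** While flipping a neuron raises the rank of its block's $T_l$, flip it.
> 4. **Allocate:** Give block $l$ exactly $r_l-\operatorname{rank}T_l$ new channels, and change coordinates so that every skip is the identity.
> 5. **Output:** A stage of the form (1).

**Theorem 1.** *Let $\sigma$ satisfy (2). Given a general stage with $n$ neurons, $d$ inputs and $d'$ outputs, Algorithm 1 returns a stage with the same function, the same block sizes, and at most $(n+d+d')/2$ channels. It uses polynomially many arithmetic operations.*

### 3.3 A Stage With No Prunable Group

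**Construction.** Fix $m\ge1$ and $L=2K\ge2$, and let $\beta=3K$. For a scalar input, use a main channel $t$ that starts at the input and scratch channels $y_1,\dots,y_K$ that start at zero. For $k=1,\dots,K$, two blocks with one neuron each form *module* $k$:

$$
\begin{aligned}
\text{block }2k-1:&\quad v=\sigma(t-1), && t\gets t-(2\beta+1)v,\quad y_k\gets y_k+v,\\
\text{block }2k:&\quad w=\sigma(t+\beta y_k), && t\gets t-(\beta+1)w+3.
\end{aligned}\tag{3}
$$

Let $g$ map the input to the final value of $t$. The stage $\mathcal M_{m,L}$ runs $m$ copies of (3) in parallel and computes

$$
F(x)=(g(x_1),\dots,g(x_m)),\qquad x\in\mathcal X:=[-\beta,2]^m .
$$

It has $L$ blocks of $m$ neurons, integer weights of magnitude at most $3L+1$, and

$$
r^*:=m(1+L/2)
$$

channels. The *error* of a stage with function $f$ is $\max_{x\in\mathcal X}\|f(x)-F(x)\|_\infty$. For scale, $|g|\le6L$ on $[-\beta,2]$ (Lemma 1).

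**Untied version.** Each scratch channel is written by one block, read by the next, and never used again. Let the odd skips append $m$ zero channels and the even skips drop them. This gives a general stage $\mathcal U_{m,L}$ that computes $F$ with widths alternating between $m$ and $2m$.

**Theorem 2.** *Let $m\ge1$ and let $L\ge2$ be even.*

*(i) Every stage with error less than $1/4$ has at least $mL$ neurons.*

*(ii) Every stage that computes $F$ on $\mathcal X$ with at most $mL$ neurons, in any number of blocks, has at least $r^*$ channels.*

*(iii) Change the weights of $\mathcal U_{m,L}$ in any way that keeps its error below $1/(180L^2)$, and let $\widetilde F$ be the new function. Every stage that computes $\widetilde F$ on $\mathcal X$ with at most $L$ blocks and at most $mL$ neurons has at least $r^*$ channels.*

By (i) and (ii), no weights for the architecture of $\mathcal M_{m,L}$ compute $F$ and have even one zero ZIG. Since $r^*=(mL+m+m)/2$, Theorem 1 is attained with equality. Part (iii) shows that the obstruction to exact representation holds on an open set of dense weights for the untied architecture.

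### 3.4 Approximate Pruning

For $m\le r<r^*$, set

$$
\gamma=\frac{r-m}{r^*-r}.
$$

Let $\mathcal E(r,\Gamma)$ be the infimum of the error over stages with at most $mL$ neurons, at most $r$ channels, and gain at most $\Gamma$.

**Theorem 3.** *(i) Let $m\le r<r^*$, $H\ge L$ and $\Gamma\ge1$. Every stage with at most $mL$ neurons, at most $H$ blocks, at most $r$ channels, and gain at most $\Gamma$ has error at least*

$$
\frac{1}{360H^3}\,\big(72H^3\,\Gamma\big)^{-\gamma}. \tag{4}
$$

*(ii) For fixed $m$, $L$ and $m<r<r^*$, we have $\mathcal E(r,\Gamma)=\Theta(\Gamma^{-\gamma})$ as $\Gamma\to\infty$. If $m$ divides $r$, pruned versions of $\mathcal M_{m,L}$ attain this rate.*

For pruned versions we may take $H=L$, so the constants in (4) do not depend on $m$.

**Corollary 1.** *Suppose a pruned version of $\mathcal M_{m,L}$ has error at most $1/(360L^4)$ and gain at most $\Gamma$, where $\Gamma\ge1$. If $\Gamma=L^a$, it has at least $m+mL/(2a+22)$ channels. If it has at most $2m$ channels and $L\ge4$, then $\Gamma\ge L^{L/2-4}/72$.*

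*Proof.* If it has at most $r$ channels, where $m\le r<r^*$, then (4) gives $(72L^3\Gamma)^\gamma\ge L$. Since $72\le L^7$, the choice $\Gamma=L^a$ forces $\gamma\ge1/(a+10)$, that is, $r-m\ge(r^*-m)/(a+11)$. For $r=2m$ we have $1/\gamma=L/2-1$, which gives the second claim. ∎

Table 1 collects the options. Its third row shows that some bound on the number of neurons is necessary. A scratch value $y$ is nonnegative, so one extra neuron in block $2k$ can clear it by subtracting $\sigma(y)$.

**Table 1:** Ways to compute $F$ for $L\ge4$.

| Skip connection | Neurons | Channels | Best error |
|---|---|---|---|
| Identity | $mL$ | $m(1+L/2)$ | $0$ |
| Append or drop channels | $mL$ | $2m$ | $0$ |
| Identity | $3mL/2$ | $2m$ | $0$ |
| Identity, gain at most $\Gamma$ | $mL$ | $2m$ | $\Theta(\Gamma^{-2/(L-2)})$ |

## 4 Conclusion And Future Work

For ReLU stages with one hidden layer per branch and a fixed neuron budget, tying channels can multiply the required width by $(L+2)/4$. Our example needs as many channels as any stage with its numbers of neurons, inputs and outputs can need. Approximating it with fewer channels has a cost in weight size whose exponent we determined exactly. Removing this cost requires a change of architecture, such as skips that drop channels.

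These are worst-case results in the uniform norm, and they do not measure the loss on a trained ResNet50. We leave open average-case error, branches with several hidden layers, and lower bounds for neuron budgets between $mL$ and $3mL/2$.

## A Analysis of Lossless Narrowing

We prove Theorem 1 by following the steps of Algorithm 1.

**Reduce.** If $W_{\rm in}$ or some $[T_l\ B_l]$ is not surjective, the corresponding $h_l$ lies in a proper affine subspace. We pass to coordinates on that subspace and absorb its offset into the next biases. If $\ker T_l\cap\ker A_l\ne\{0\}$, we replace $h_{l-1}$ by its image in the quotient by this intersection. We treat $\ker W_{\rm out}$ and $h_L$ in the same way.

Each operation preserves the function and lowers $\sum_l r_l$. When none applies,

$$
r_0\le d,\qquad r_L\le d',\qquad \operatorname{rank}[T_l\ B_l]=r_l,\qquad \operatorname{rank}\begin{bmatrix}T_l\\A_l\end{bmatrix}=r_{l-1}. \tag{5}
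$$

**Flip.** Consider a neuron with row $a^\top$ of $A_l$, bias $\alpha$, and column $b$ of $B_l$. By (2),

$$
b\,\sigma(a^\top h+\alpha)=b\,\sigma(-a^\top h-\alpha)+c\,ba^\top h+c\alpha b .
$$

A flip thus replaces $T_l$ by $T_l+c\,ba^\top$ and preserves (5).

Suppose that $b$ is outside the column space of $T_l$ and $a^\top$ is outside its row space. Then some $h\in\ker T_l$ has $a^\top h\ne0$. The new column space therefore contains $b$, and hence also the old column space, so the rank rises.

When the flipping stops, let $\rho_l=\operatorname{rank}T_l$. By (5), at least $r_l-\rho_l$ neurons of block $l$ have $b$ outside the column space, and at least $r_{l-1}-\rho_l$ have $a^\top$ outside the row space. No neuron has both properties, so $(r_l-\rho_l)+(r_{l-1}-\rho_l)\le m_l$. Consequently,

$$
r:=r_0+\sum_{l=1}^L(r_l-\rho_l)\le r_0+\sum_{l=1}^L\frac{m_l+r_l-r_{l-1}}2=\frac{n+r_0+r_L}{2}\le\frac{n+d+d'}2 .
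$$

**Allocate.** Write $\mathbb R^r=E_0\oplus\dots\oplus E_L$ with $\dim E_0=r_0$ and $\dim E_l=r_l-\rho_l$. Let $E_{\le l}=E_0\oplus\dots\oplus E_l$.

We define surjections $\pi_l:\mathbb R^r\to\mathbb R^{r_l}$ that vanish on $E_i$ for $i>l$. The map $\pi_0$ is an isomorphism on $E_0$. For $l\ge1$, the map $\pi_l$ equals $T_l\pi_{l-1}$ on $E_{\le l-1}$ and sends $E_l$ onto a complement of the column space of $T_l$.

Choose a right inverse $\iota_l$ of $\pi_l$ with range in $E_{\le l}$, and set

$$
u_0=\iota_0h_0,\qquad u_l=u_{l-1}+\iota_lB_l\,\sigma(A_l\pi_{l-1}u_{l-1}+a_l)+\iota_lb_l .
$$

By induction, $u_l\in E_{\le l}$ and $\pi_lu_l=h_l$. With output matrix $W_{\rm out}\pi_L$, this is the required stage.

Every step uses Gaussian elimination. The numbers of reductions and flips are each at most the initial value of $\sum_lr_l$. ∎

## B Analysis of the Lower Bounds

**Organization.** Section B.1 states two support lemmas, which show that an accurate stage with $mL$ neurons switches its neurons as $\mathcal M_{m,L}$ does. Section B.2 uses its Jacobians to build a nearly triangular matrix of rank at most $r-m$, and proves Theorem 3(i). Section B.3 proves Theorem 2. Section B.4 proves the support lemmas.

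### B.1 Activation Patterns

The *state* of a neuron is $1$ if its preactivation is positive and $0$ otherwise. The *pattern* at an input is the list of all states, with the neurons ordered block by block.

Fixing the states in all blocks before $l$ makes the preactivations of block $l$ affine in the input. By induction, the inputs with a given initial segment of the pattern form a convex set. On the inputs with a given full pattern, the output is affine. These facts also hold for general stages.

Define

$$
s(0,0)=1,\qquad s(0,1)=-\beta,\qquad s(1,1)=\beta^2-\beta,\qquad s(1,0)=-2\beta .
$$

**Lemma 1.** *The interval $[-\beta,2]$ splits into $2^L$ pieces on which $g$ is affine. The slopes alternate in sign, and the image of each piece contains $[0,2]$. In the interior of a piece, the pattern $D$ of $\mathcal M_{1,L}$ is constant and the slope is $\prod_{k=1}^K s(D_{2k-1},D_{2k})$. Moreover, $|g|\le6L$.*

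The *core* of a piece is the subinterval on which $1/2\le g\le3/2$. A *box* is a product of $m$ cores. There are $2^{mL}$ boxes, and $F$ maps each of them affinely onto $[1/2,3/2]^m$.

**Lemma 2.** *A general stage with error less than $1/4$ has at least $mL$ neurons. If it has exactly $mL$, then:*

*(a) Its pattern is constant on each box, and every pattern in $\{0,1\}^{mL}$ occurs on exactly one box.*

*(b) Its neurons can be named $(i,j)$, for $1\le i\le L$ and $1\le j\le m$, so that $(1,j),\dots,(L,j)$ lie in strictly increasing blocks and the following holds. The state of $(i,j)$ either agrees on all boxes, or disagrees on all boxes, with the state of neuron $j$ in block $i$ of $\mathcal M_{m,L}$.*

We call the pair of neurons $(2k-1,j)$ and $(2k,j)$ a *module* of coordinate $j$. There are $N:=mK=r^*-m$ modules.

### B.2 Proof of Theorem 3(i)

Let $\varepsilon$ be the error. We may assume $\varepsilon<1/(360H^3)$, since otherwise (4) holds. Then Lemma 2 applies. Put

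$$
\kappa=2\beta=3L\ge6,\qquad \eta=2\kappa^2\varepsilon=18L^2\varepsilon\le1,\qquad P_l=B_lA_l .
$$

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Jacobians.** Let $\mathcal S$ be a set of blocks. By Lemma 2(a), there is a box on which exactly the neurons of the blocks in $\mathcal S$ have state $1$. On this box the stage has Jacobian

$$
J_{\mathcal S}=W_{\rm out}\prod_{l\in\mathcal S}(I+P_l)\,W_{\rm in},
$$

with later blocks to the left, and $F$ has a diagonal Jacobian $\Sigma_{\mathcal S}$.

For $\xi\in\{\pm1\}^m$, the vector $\Sigma_{\mathcal S}^{-1}\xi$ joins two opposite corners of the box. Comparing $f$ and $F$ at these corners gives $\|J_{\mathcal S}\Sigma_{\mathcal S}^{-1}\xi-\xi\|_\infty\le2\varepsilon$. Hence

$$
J_{\mathcal S}=(I+\Delta_{\mathcal S})\Sigma_{\mathcal S},\qquad\|\Delta_{\mathcal S}\|_\infty\le2\varepsilon. \tag{6}
$$

Let $R_{\mathcal S}=\Sigma_{\mathcal S}\Sigma_\emptyset^{-1}$. We abbreviate the subscripts $\{l\}$ and $\{l,l'\}$ to $l$ and $ll'$.

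By Lemma 2(b), a block contains at most one neuron of each coordinate. By Lemmas 1 and 2(b), each diagonal entry of $R_l$ is therefore $1$ or a ratio of two values of $s$ whose arguments differ in one bit. Its magnitude lies in $[1/\kappa,\kappa]$.

For $l<l'$, the product formula in Lemma 1 gives

$$
R_{ll'}=R_lR_{l'}\Lambda_{ll'} \tag{7}
$$

for a diagonal matrix $\Lambda_{ll'}$. Its $j$th entry is $1$ unless blocks $l$ and $l'$ contain the two neurons of one module of coordinate $j$. In that case the entry is $\chi$ or $1/\chi$, where

$$
\chi=\frac{s(0,0)\,s(1,1)}{s(0,1)\,s(1,0)}=\frac{\beta-1}{2\beta}\in\Big[\frac13,\frac12\Big).
$$

Both values are at most $3$ and differ from $1$ by at least $1/2$.

**Projecting out $m$ channels.** Write $W=W_{\rm out}$ and $V=W_{\rm in}\Sigma_\emptyset^{-1}$. All slopes of $g$ have magnitude at least $1$, so $\|V\|\le\|W_{\rm in}\|$. By (6), the matrix $WV=I+\Delta_\emptyset$ is invertible and $\|(WV)^{-1}\|_\infty\le2$. Thus

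$$
\Pi=I-V(WV)^{-1}W
$$

is a projection of rank at most $q:=r-m$. For any blocks $l$ and $l'$, define the $m\times m$ matrix

$$
Y_{l',l}=R_{l'}^{-1}W(I+P_{l'})\,\Pi\,(I+P_l)VR_l^{-1}.
$$

Expanding $\Pi$ and using (6) gives

$$
Y_{l',l}=R_{l'}^{-1}W(I+P_{l'})(I+P_l)VR_l^{-1}-\big(I+R_{l'}^{-1}\Delta_{l'}R_{l'}\big)(I+\Delta_\emptyset)^{-1}(I+\Delta_l). \tag{8}
$$

For every $\mathcal S$ we have $\|R_{l'}^{-1}\Delta_{\mathcal S}R_{l'}\|_\infty\le\eta$. Also,

$$
\|(I+\Delta_\emptyset)^{-1}(I+\Delta_l)-I\|_\infty\le8\varepsilon\le\eta/9 .
$$

So the second term of (8) is within $2\eta$ of $I$ in $\|\cdot\|_\infty$. The first term has spectral norm at most $\kappa^2\Gamma$. Therefore, for all $l$ and $l'$,

$$
\text{every row of }Y_{l',l}\text{ has Euclidean norm at most }\kappa^2\Gamma+3\le18L^2\Gamma. \tag{9}
$$

When $l<l'$, the first term of (8) comes from an actual Jacobian. By (6) and (7), it equals $(I+R_{l'}^{-1}\Delta_{ll'}R_{l'})\Lambda_{ll'}$, which is within $3\eta$ of $\Lambda_{ll'}$. Hence

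$$
\|Y_{l',l}-(\Lambda_{ll'}-I)\|_\infty\le5\eta\qquad(l<l'). \tag{10}
$$

**A nearly triangular matrix.** For a module $\mu$, let $j(\mu)$ be its coordinate and let $l(\mu)<l'(\mu)$ be the blocks of its two neurons. The map $\mu\mapsto(l(\mu),j(\mu))$ is injective. Number the modules so that $l(\mu)$ is nondecreasing, and define the $N\times N$ matrix

$$
Z_{\mu\nu}=\big(Y_{l'(\mu),\,l(\nu)}\big)_{j(\mu),\,j(\nu)} .
$$

Each entry is a row vector depending only on $\mu$, times $\Pi$, times a column vector depending only on $\nu$. Hence $\operatorname{rank}Z\le q$.

A row of $Z$ consists of distinct entries from at most $H$ rows covered by (9). Its Euclidean norm is therefore at most $G:=18H^3\Gamma$.

If $\nu\le\mu$, then $l(\nu)<l'(\mu)$, so (10) applies. The $(j(\mu),j(\nu))$ entry of $\Lambda_{l(\nu)l'(\mu)}-I$ is zero for $\nu<\mu$, and has magnitude at least $1/2$ for $\nu=\mu$.

It follows that $Z=U+E$, where $U$ is upper triangular with diagonal entries of magnitude at least $1/2$, and $E$ collects the errors on and below the diagonal. By (10),

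$$
\|E\|_\infty\le5\eta H\le\delta:=90H^3\varepsilon .
$$

In particular, each row of $E$ has Euclidean norm at most $\delta$, and $\delta\le G$.

**The determinant.** Expand $\det U=\det(Z-E)$ by multilinearity in the rows. Of the $2^N$ terms, those with more than $q$ rows from $Z$ vanish. Hadamard's inequality bounds the others, so

$$
2^{-N}\le|\det U|\le2^NG^q\delta^{N-q}.
$$

Since $q/(N-q)=\gamma$, this says $\delta\ge\frac14(4G)^{-\gamma}$, which is (4). ∎

### B.3 Proof of Theorem 2

Part (i) is the first statement of Lemma 2. Part (ii) follows from Theorem 3(i) with $r=r^*-1$, because every stage has finite gain and the bound (4) is positive.

For (iii), consider a stage with $r$ channels that computes $\widetilde F$. Its error satisfies $\varepsilon<1/(180L^2)$, so $5\eta<1/2$. The derivation of (10) used only Lemma 2 and $\eta\le1$, and remains valid.

There are at most $L$ blocks, so neuron $(i,j)$ lies in block $i$. Thus $Z$ is the block matrix $(Y_{2k',\,2k-1})_{k',k=1}^K$. By (10), its diagonal blocks are strictly diagonally dominant, hence invertible.

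Apply Lemma 2 also to the perturbed $\mathcal U_{m,L}$. Between boxes, reversing all states in block $l$ of one network corresponds to reversing all states in block $l$ of the other.

Let $k<k'$, $l=2k-1$ and $l'=2k'$. The perturbed network has width $m$ after block $2k$. Its Jacobian is therefore a product of two $m\times m$ matrices, one depending only on the states after block $2k$ and one only on the remaining states. The two networks have the same Jacobian on each box, so

$$
J_\emptyset=M_2M_1,\qquad J_l=M_2M_1',\qquad J_{l'}=M_2'M_1,\qquad J_{ll'}=M_2'M_1'
$$

for some $m\times m$ matrices. Since $J_\emptyset$ is invertible, so are $M_1$ and $M_2$. Hence

$$
Y_{l',l}=R_{l'}^{-1}\big(J_{ll'}-J_{l'}J_\emptyset^{-1}J_l\big)\Sigma_\emptyset^{-1}R_l^{-1}=0 .
$$

So $Z$ is block upper triangular and invertible, and $N=\operatorname{rank}Z\le r-m$. ∎

### B.4 Proofs of the Support Lemmas

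**Proof of Lemma 1.** One module of (3) maps $t$ to

$$
\Phi(t)=t+3-(2\beta+1)\sigma(t-1)-(\beta+1)\,\sigma\big(t-(\beta+1)\sigma(t-1)\big),
$$

and $g$ is the $K$th iterate of $\Phi$. The breakpoints of $\Phi$ are $0$, $1$ and $1+1/\beta$. From left to right, the states of $(v,w)$ on its four branches are $(0,0),(0,1),(1,1),(1,0)$, and the slopes are the corresponding values of $s$. Also,

$$
\Phi(0)=3,\qquad\Phi(1)=3-\beta,\qquad\Phi(1+1/\beta)=2,\qquad\Phi(2)=4-2\beta .
$$

We claim that the $k$th iterate has $4^k$ affine pieces, each with image containing $[-3(K-k),2]$. This is clear for $k=0$. For $k<K$, put $a=3(K-k-1)\in[0,\beta-3]$. The image of a piece contains $[-a-3,2]$, which has all three breakpoints in its interior. Composing with $\Phi$ splits the piece into four, whose images contain

$$
[-a,3],\qquad[3-\beta,3],\qquad[3-\beta,2],\qquad[4-2\beta,2].
$$

Each of these contains $[-a,2]$, which proves the claim.

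Whether the old piece increases or decreases, the new slopes have signs $+,-,+,-$ from left to right. So the slopes alternate. The product formula is the chain rule.

Finally, $\min(t,4-4\beta)\le\Phi(t)\le3$ for all $t\le3$. All iterates therefore stay in $[4-4\beta,3]$, and $4\beta=6L$. ∎

**Proof of Lemma 2.** Let $f$ be the function of the general stage and $\varepsilon<1/4$ its error. Number the cores from left to right, and index the boxes by the grid $\{0,\dots,2^L-1\}^m$.

**Counting patterns.** We first show:

$$
\text{if }x_j\text{ and }x'_j\text{ lie in different cores, then }x,x'\in\mathcal X\text{ have different patterns.} \tag{11}
$$

Otherwise $f$ is affine on the segment from $x$ to $x'$, so $|f_j-1|\le1/2+\varepsilon$ along it. At some point of the segment, the $j$th coordinate is a breakpoint of $g$. By Lemma 1, $|g-1|\ge1$ there, so $|f_j-1|\ge1-\varepsilon$. This contradicts $\varepsilon<1/4$.

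By (11), different boxes share no pattern, so $2^n\ge2^{mL}$. If $n=mL$, then (a) follows. Let $\Omega_p\subset\mathcal X$ be the set of inputs with the pattern of box $p$. These sets are convex and partition $\mathcal X$.

**Adjacent boxes differ in one neuron.** Let $p'=p+e_j$. Fix each coordinate $j'\ne j$ at any point of core $p_{j'}$. Let coordinate $j$ run from the midpoint of core $p_j$ to the midpoint of core $p_j+1$.

If this segment meets $\Omega_{p''}$, then (11) shows that $p''$ agrees with $p$ outside coordinate $j$. The line through the segment then passes through box $p''$. If $p''$ were neither $p$ nor $p'$, convexity would put an endpoint of the segment in $\Omega_{p''}$, which is impossible.

So $\Omega_p$ and $\Omega_{p'}$ cover the segment, and it meets $\mathcal B:=\overline{\Omega_p}\cap\overline{\Omega_{p'}}$. The fixed coordinates were arbitrary within their cores, so the affine hull of $\mathcal B$ has dimension at least $m-1$.

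Suppose that two neurons $u$ and $u'$, with $u$ earlier in the order, both change state between $p$ and $p'$. By continuity, their preactivations vanish on $\mathcal B$. Let $\varphi$ be the affine function giving the preactivation of $u$ when all neurons before $u$ have their states on box $p$. Define $\varphi'$ likewise for $u'$. Both functions vanish on $\mathcal B$.

Since every pattern occurs, neither function is identically zero. Thus $\varphi'$ is a multiple of $\varphi$. Now consider the inputs whose pattern agrees with that of $p$ before $u'$. The state of $u$ is fixed on this set, so $\varphi$, and hence $\varphi'$, does not take both positive and negative values on it.

By (a), however, this set contains one box on which $\varphi'>0$ and another on which $\varphi'\le0$. The second box has nonempty interior, so $\varphi'<0$ somewhere on it. This is a contradiction.

**Each neuron belongs to one coordinate.** Label each edge of the grid by the neuron that changes state along it. A unit square of the grid gives a cycle of four distinct patterns in the hypercube. Hence its opposite edges have equal labels and its adjacent edges have different labels.

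The label of the edge from $p$ to $p+e_j$ therefore depends only on $j$ and $p_j$. Any two edges in different directions have parallel copies in a common square. So the sets $\mathcal N_j$ of labels used in direction $j$ are disjoint.

A grid line carries $2^L$ different patterns, so $|\mathcal N_j|\ge L$. Hence the sets $\mathcal N_j$ have size exactly $L$ and partition the neurons. The states in $\mathcal N_j$ depend only on $p_j$. Name the neurons of $\mathcal N_j$, in order, $(1,j),\dots,(L,j)$.

**The switching order is forced.** Consider the box centers on one grid line in direction $j$. At these centers, the states outside $\mathcal N_j$ are constant, and the states in $\mathcal N_j$ take all $2^L$ values. By convexity, the centers with given states of $(1,j),\dots,(i,j)$ are consecutive. Each such run has length $2^{L-i}$.

Suppose $2^{L-i}$ is the largest power of two dividing $p_j\ge1$. Between positions $p_j-1$ and $p_j$, the list of the first $i$ states changes and the list of the first $i-1$ does not. The one neuron that switches is therefore $(i,j)$.

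In particular, $(i+1,j)$ switches twice within a run on which the first $i-1$ states are fixed. If it shared a block with $(i,j)$, its preactivation would be affine along that run and could switch only once. So the blocks of $(1,j),\dots,(L,j)$ strictly increase.

The same switching rule applies to $\mathcal M_{1,L}$, which has error zero for $g$. Hence $(i,j)$ switches along exactly the same grid edges as neuron $j$ in block $i$ of $\mathcal M_{m,L}$. This proves (b). ∎

## C The Matching Construction

The lower bound in Theorem 3(ii) is (4) with $H=mL$. For the upper bound, we let the modules share their scratch channels by means of the following matrix.

**Lemma 3.** *Let $1\le q<N$ be integers and let $0<\tau\le1$. There is a real $N\times N$ matrix $X$ of rank $q$ with unit diagonal such that all entries have magnitude at most $2^N\tau^{-(N-q)}$, and the entries below the diagonal have magnitude at most $2^N\tau^q$.*

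*Proof.* Let $C$ have ones on the superdiagonal, $\tau^N$ in the lower left corner, and zeros elsewhere. Its eigenvalues are the distinct numbers $\zeta_k=\tau e^{2\pi\mathrm ik/N}$, for $k$ modulo $N$.

Choose $N-q$ of them, closed under conjugation. If $N-q$ is even, take $k=\pm1,\dots,\pm(N-q)/2$. If it is odd, take all $k$ with $|k|\le(N-q-1)/2$. Taking the product over the chosen eigenvalues, set

$$
\psi(z)=\prod_k(1-z/\zeta_k)=\sum_{i=0}^{N-q}c_iz^i .
$$

The coefficients are real, $c_0=1$, and $|c_i|\le2^N\tau^{-i}$. The matrix $X=\psi(C)$ has rank $q$.

For $1\le i<N$, the matrix $C^i$ has ones on the $i$th superdiagonal, $\tau^N$ on the $(N-i)$th subdiagonal, and zeros elsewhere. So $X$ has unit diagonal, entries $c_i$ or $0$ above it, and entries $\tau^Nc_i$ or $0$ below it. Since $i\le N-q$, the bounds follow. ∎

**Proof of the upper bound in Theorem 3(ii).** Constants in this proof depend on $m$ and $L$. Apply Lemma 3 with $N=mK$ and $q=r-m$. A singular value decomposition gives vectors $\alpha_\mu,\omega_\nu\in\mathbb R^q$ with

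$$
X_{\mu\nu}=\langle\alpha_\mu,\omega_\nu\rangle,\qquad\|\alpha_\mu\|,\|\omega_\nu\|\le\|X\|^{1/2}=O\big(\tau^{-(N-q)/2}\big).
$$

Use $m$ main channels and one scratch vector $y\in\mathbb R^q$ that starts at zero. Run the $N$ modules one after another, each on the main channel of its coordinate. Module $\mu$ follows (3), except that it adds $v_\mu\omega_\mu$ to $y$ and reads $\langle\alpha_\mu,y\rangle$ in place of $y_k$. The value it reads is

$$
v_\mu+\sum_{\nu<\mu}X_{\mu\nu}v_\nu .
$$

The output thus depends only on $x$ and on the entries of $X$ below the diagonal, and it equals $F(x)$ when those entries vanish. It is a locally Lipschitz function of these variables, which range over a compact set independent of $\tau$. So the error is $O(\tau^q)$.

The input and output matrices have norm $1$. Each product $B_lA_l$ involves only one of the vectors $\alpha_\mu,\omega_\mu$, and has norm $O(\tau^{-(N-q)/2})$. Hence the gain is at most $C_0\tau^{-(N-q)}$ for a constant $C_0$. For $\Gamma\ge C_0$, take $\tau=(C_0/\Gamma)^{1/(N-q)}$. The error is then $O(\Gamma^{-q/(N-q)})=O(\Gamma^{-\gamma})$.

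Finally, suppose that $q=pm$ for an integer $p$. Apply the construction to one coordinate, with $(K,p)$ in place of $(N,q)$, and run $m$ copies in parallel. The result has $r$ channels and $L$ blocks of $m$ neurons, so it is a pruned version of $\mathcal M_{m,L}$. Its gain and error equal those of one copy, and its exponent is $p/(K-p)=\gamma$. ∎
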